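# How Many Shocks Make Moments Smooth?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Structural models can be re-estimated cheaply by approximating the map from parameters to moments. The known error rates assume that this map is continuously differentiable, or that it satisfies Barron's Fourier condition. This paper asks how many continuous shocks a model needs for these assumptions to hold generically on the whole parameter set. We study dynamic choice models with finitely many actions and endogenous states, $K$ parameters, and $d$ shocks with smooth, compactly supported densities. Payoffs are arbitrary smooth functions, and moments come from panels of finite length.

For almost every payoff, moments have square-integrable derivatives of every order below $(d+1)/2$, and this exponent is optimal. Barron's condition holds for almost every payoff if and only if $d\ge K+2$. Continuous differentiability takes only about $\log_4K$ shocks. We find this number exactly for $K\le9$, and to within one shock for every $K$. With seven parameters, differentiability takes four shocks and Barron's condition takes nine.

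JEL No. C13, C25, C61, C63

## 1 Introduction

Robustness checks in structural work no longer have to be expensive. Catherine, Ebrahimian, Fereydounian, Sraer and Thesmar (2024, henceforth CEFST) solve a model on a fixed training set, fit an approximation $f_n$ to its moment function $f$, and reuse $f_n$ in thousands of estimations. These estimations land all over the parameter set, so the regularity of $f$ matters everywhere.

Their guarantees use three levels of regularity. Consistency needs $f$ to be continuous. The error formula and the kernel rate $n^{-1/K}$ need it to be continuously differentiable near the estimate. The neural network rate $(\log n/n)^{1/4}$ relies on the Fourier condition of Barron (1993, 1994). CEFST derive the first property from features of the model, and assume the other two.

When choices are lumpy, individual behavior jumps, and any smoothness in $f$ comes from averaging over shocks. Parameters work in the opposite direction: each one gives the researcher another way to steer the model toward a degenerate tie between two actions. How many shocks does it take to offset $K$ parameters?

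We answer this question for generic smooth dynamic discrete choice models. The two assumptions turn out to have very different costs.

1. **Differentiability is cheap.** With $d\ge3$ shocks it holds generically when $K<\binom{2d-3}{d-1}$. For any $d$, it fails on an open set of payoffs when $K\ge\binom{2d-1}{d}-d$. These bounds leave at most one value of $d$ undecided for each $K$.
2. **Barron's condition is expensive.** Each shock buys half a derivative in mean square, and the condition holds generically exactly when $d\ge K+2$.

The second result has a consequence for the choice of approximation. Whenever Barron's condition holds generically, a high-order kernel on a grid already estimates almost every well-identified parameter value at a rate faster than $n^{-1/2}$.

Section 2 reviews earlier work. Section 3 states the results and Section 4 explains them. Section 5 draws the implications for estimation, and Section 6 concludes. Proofs are in Appendix A.

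## 2 Related literature

The closest work in economics concerns smoothing by aggregation. Sondermann (1975), Araujo and Mas-Colell (1978), and Dierker, Dierker and Trockel (1980) obtain continuous mean demand from non-convex static choices. The use of transversality, and the view that degenerate ties are the obstacle to smoothness, come from that literature. In dynamic models, Rust (1987) obtains smoothness from additive taste shocks. Norets (2010) proves differentiability of expected values in the parameters when some state variables do not affect transitions. We let shocks persist and enter payoffs arbitrarily, and we count how many are needed. We know of no earlier count.

Several ideas are borrowed. Half a derivative per dimension is the classical gain of the Radon transform (Hörmander, 1971). Our counterexample to Barron's condition is a dynamic version of the Bochner–Riesz function. Smoothing the maximum in the Bellman equation is a standard numerical device (Kristensen et al., 2021). Proposition 1 is a change of variables in the spirit of Ramer (1974).

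The differentiability result draws on singularity theory. Aizenbud and Avni (2016) and Glazer, Hendel and Sodin (2022) relate bounded densities of algebraic maps to rational singularities. Cluckers and Mustață (2019) introduce the invariant we use to detect them. We need to know how *rare* the other singularities are, and Proposition 2 gives an exponential bound. Its tangent-space strategy resembles that of Varchenko (1982). It also needs a count of lattice points, for which Kollár (2018, §57) has a bound of order $4^n/n^{3/2}$ in a closely related problem. Lemma A.3 gives the sharp count in ours.

## 3 Counting shocks: Presentation and general results

### 3.1 Description and notations

Parameters $\theta$ lie in a closed box $\Theta\subset\mathbb R^K$, with $K\ge1$. Estimation takes place on a closed box $\mathbf P_\theta$ in its interior. The endogenous state $s$ lies in a finite set $S$, and the agent chooses next period's state from a nonempty set $A(s)\subseteq S$. Shocks $z\in Z=[-1,1]^d$ are Markov with transition density $q$. The Bellman equation is

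$$Q_{s,a}(z;\theta)=\pi_{s,a}(z;\theta)+v_a(z;\theta),\qquad v_s(z;\theta)=\beta(\theta)\int\max_{a\in A(s)}Q_{s,a}(z';\theta)\,q(z'\mid z;\theta)\,dz'.\tag{1}$$

The payoff $\pi$ can include any fixed cost of switching. Ties are broken by a fixed ordering.

Initial conditions have density $\mu(s,z;\theta)$. A *moment* is a function

$$f(\theta)=\mathbb E\big[h(s_0,\dots,s_{\bar t+1},z_0,\dots,z_{\bar t};\theta)\big],$$

where $\bar t$ is finite and $h$ is smooth in the shocks and parameters. Smooth always means $C^\infty$.

**Assumption 1.** *The primitives satisfy:*

*i. $\pi,\beta,q,\mu$ are smooth, and $0\le\beta\le\bar\beta<1$.*

*ii. $q(\cdot\mid z;\theta)$ and $\mu(s,\cdot\,;\theta)$ vanish outside a fixed compact subset of the interior of $Z$.*

*iii. Some state $s^\circ$ has at least two actions, and $\mu(s^\circ,z^\circ;\theta^\circ)>0$ for some $z^\circ$ and some $\theta^\circ$ in the interior of $\mathbf P_\theta$.*

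Part (iii) says that there is a real choice, and only the negative results use it. We fix every primitive except $\pi$.

**Definition 1** (Genericity). *A property holds for* almost every payoff *if there is a random function $\xi_{s,a}(z)$, whose law has compact support in $C^\infty$, such that for every smooth $\pi$ the property holds at $\pi+\xi$ with probability one. It* fails robustly *if it fails on a nonempty open set of smooth payoffs.*

The first notion follows the prevalence of Hunt, Sauer and Yorke (1992). The two notions exclude each other. Our $\xi$ does not depend on $\theta$ and can be taken arbitrarily small.

### 3.2 Differentiability

Set $N_3=7$, and $N_d=\binom{2d-3}{d-1}$ for $d\ge4$.

**Theorem 1** (Shocks needed for differentiability). *Suppose Assumption 1 holds.*

*i. If $d\ge3$ and $K<N_d$, then for almost every payoff, every moment is continuously differentiable on the interior of $\Theta$.*

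*ii. If $K\ge\binom{2d-1}{d}-d$, this fails robustly. On an open set of payoffs, a choice share is non-differentiable at some interior point of $\mathbf P_\theta$.*

*Proof.* See Appendix A.3. □

Let $d_0$ be the smallest $d$ with $\binom{2d-1}{d}-d>K$. Every $d<d_0$ fails. Every $d>d_0$ succeeds, because $N_d\ge\binom{2d_0-1}{d_0}$. The required number of shocks is therefore $d_0$ or $d_0+1$, which is $\log_4K+O(\log\log K)$.

### 3.3 Smoothness in mean square and Barron's condition

Write $f\in H^\sigma$ if $f$ agrees near $\mathbf P_\theta$ with an element of the Sobolev space $H^\sigma(\mathbb R^K)$. Write $f\in\mathcal B^\nu$ if, on $\mathbf P_\theta$,

$$f(\theta)=\int e^{i\omega\cdot\theta}F(d\omega)\quad\text{with}\quad\int(1+|\omega|)^\nu\,|F|(d\omega)<\infty.$$

Barron's condition is $f\in\mathcal B^1$.

**Theorem 2** (Half a derivative per shock). *Suppose Assumption 1 holds, and let $d,K\ge1$.*

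*i. For almost every payoff, every moment is in $H^\sigma$ for all $\sigma<(d+1)/2$. For $\sigma>(d+1)/2$, this fails robustly.*

*ii. Let $\nu\ge0$. If $d>K-1+2\nu$, then for almost every payoff, every moment is in $\mathcal B^\nu$. Otherwise this fails robustly.*

*In particular, Barron's condition holds for almost every payoff if and only if $d\ge K+2$.*

*Proof.* See Appendix A.4. □

## 4 What ensures the smoothness of moments

The following static example shows where smoothness is lost.

**Example 1.** *An agent acts when $\varrho(\theta)>|z|^2$. The action is taken on a ball that appears as $\varrho$ crosses zero, so the share who act behaves like $\max(\varrho,0)^{d/2}$.*

With one or two shocks this share is not differentiable. With more shocks it is, but its singularity lies along a hypersurface in parameter space. When that hypersurface is curved, the singularity spreads over all Fourier directions, and Barron's condition requires $d\ge K+2$.

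Parameters can also produce flatter ties. Suppose the gain from acting vanishes to order $d$ at a point. Then a mass of order at least $\epsilon$ is within $\epsilon$ of indifference at every small scale around that point, and the sum over scales can diverge. Such a tie imposes $\binom{2d-1}{d}$ conditions. Its location absorbs $d$ of them and the parameters must absorb the rest. This is the count in Theorem 1(ii).

The positive results must overcome two difficulties.

### 4.1 Dynamics cost only a constant

A change in payoffs also changes continuation values, which could undo it. To control this feedback, let $T_j$, $j\in\mathbb N^d$, be the product Chebyshev polynomials on $Z$, and write $q(z'\mid z;\theta)=\sum_jq_j(z';\theta)T_j(z)$. Choose positive numbers $\kappa_j\ge\sup_\theta\int|q_j|\,dz'$ that decay faster than any power of $|j|$. For any fixed $\delta_0>0$, set

$$\xi_{s,a}=\sum_jw_jU_{s,a,j}T_j,\qquad w_j=\delta_0\sqrt{\kappa_j},\tag{2}$$

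with independent $U_{s,a,j}$ uniform on $[-1,1]$.

**Proposition 1.** *Suppose Assumption 1 holds, and let $Q$ solve (1) with payoff $\pi+\xi$. There are constants $C$ and $R$ such that, for every $\theta$ and every Borel set $E$ of smooth functions,*

$$\mathbb P[Q(\cdot\,;\theta)\in E]\le C\,\mathbb P[\pi(\cdot\,;\theta)+\xi'\in E],$$

*where $\xi'$ is defined as in (2) with $w_j+R\kappa_j$ in place of $w_j$.*

*Proof.* See Appendix A.5. □

An event that is unlikely in a static model is therefore unlikely in the dynamic one.

### 4.2 Harmful ties are exponentially rare

We must also exclude every other kind of harmful tie, and ties cannot be classified in high dimension. For a complex polynomial $P$ in $d$ variables, let $c(P)$ be the supremum of the $c\ge0$ for which $(|P|+|\nabla P|^2)^{-2c}$ is integrable near $0\in\mathbb C^d$, with $c(0)=0$. Ties whose Taylor polynomials have $c(P)$ bounded above one turn out to be harmless.

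**Proposition 2.** *Let $d\ge3$. There is $\eta>0$ such that, for all large $m$, the complex polynomials of degree at most $m$ with $c(P)\le1+\eta$ lie in an algebraic set of codimension at least $N_d+d$.*

*Proof.* See Appendix A.6. □

## 5 Applications

### 5.1 The number of shocks in small models

**Table 1: Shocks needed for each property to hold for almost every payoff**

| Parameters $K$ | 1–6 | 7–9 | 10–30 | 31–34 | 35–120 |
|---|---|---|---|---|---|
| Continuous differentiability | 3 | 4 | 4 or 5 | 5 | 5 or 6 |
| Barron's condition | $K+2$ | $K+2$ | $K+2$ | $K+2$ | $K+2$ |

The two applications in CEFST have three and seven parameters. Generic models of these sizes need three and four shocks for differentiability, and five and nine for Barron's condition. Those applications have continuous controls and special structure, so our theorems do not cover them. The table shows when smoothness has to be derived from such structure, because averaging alone does not guarantee it.

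### 5.2 Kernel approximation

Let $k$ be a compactly supported $C^1$ kernel with $\sum_{i\in\mathbb Z^K}p(i)k(y-i)=p(y)$ for all polynomials $p$ of degree at most $d$. Spline quasi-interpolants are examples. Take a grid $\theta_i=\delta(i+U)$, with dyadic mesh $\delta$ and a shift $U$ uniform on $[0,1]^K$. For a vector of moments $f$, set

$$f_n(\theta)=\sum_if(\theta_i)\,k\big((\theta-\theta_i)/\delta\big).$$

Evaluating $f_n$ on $\mathbf P_\theta$ requires $n\asymp\delta^{-K}$ model solutions. Given target moments $f(\theta^*)$, let $\hat\theta_n$ minimize $\|f_n(\theta)-f(\theta^*)\|_W$ over $\mathbf P_\theta$, where $W$ is positive definite.

**Corollary 1.** *Suppose Assumption 1 holds, $d\ge3$ and $K<N_d$. For almost every payoff, almost every shift, and almost every $\theta^*\in\mathbf P_\theta$ at which $\nabla f$ has rank $K$ and $f(\theta)=f(\theta^*)$ has no other solution in $\mathbf P_\theta$,*

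$$|\hat\theta_n-\theta^*|=O(n^{-\sigma/K})\qquad\text{for all }\sigma<(d+1)/2.$$

*Proof.* See Appendix A.7. □

With seven parameters and four shocks, any exponent below $5/14$ is attained. The exponents in CEFST are $1/7$ for kernels and $1/4$ for neural networks. If $d\ge K+2$, then $K<N_d$ and the error is $o(n^{-1/2})$. These comparisons concern rates, and the constants may grow quickly with $K$.

## 6 Conclusion

In generic smooth dynamic discrete choice models, about $\log_4K$ shocks make moments differentiable, while Barron's condition takes $K+2$.

The results have three limits. For most $K\ge10$, we do not know whether $d_0$ shocks suffice for differentiability. The positive results require finite choice sets that do not vary with shocks or parameters. Finally, the negative results concern open sets of payoffs. Particular models can be smoother, and deep networks can perform well when Barron's condition fails.

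# APPENDIX

## A Proofs

### A.1 Preliminaries

#### A.1.1 Conventions

We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm over states and shocks, and $\langle x\rangle=1+|x|$. The space of polynomials of degree at most $m$ is $\mathcal P_m$. The Taylor polynomial of $g$ centered at $z$ is $J^m_zg\in\mathcal P_m$. Gradients of functions of $(z,\theta)$ are taken in $z$. Fix a smooth $\chi:Z\to[0,1]$, supported in the interior of $Z$ and equal to one on the compact set of Assumption 1(ii).

We have $|T_j|\le1$, the derivatives of $T_j$ grow polynomially in $|j|$, and smooth functions have rapidly decaying Chebyshev coefficients. The Bellman operator is a contraction, and $z$-derivatives of $v$ fall on $q$. Hence $\theta\mapsto Q(\cdot\,;\theta)$ is bounded and Lipschitz into every $C^k(Z)$, uniformly over the support of $\xi$.

Define

$$p_{s,a,j}(\theta)=\int\mathbf 1\{a\text{ is chosen at }(s,z)\}\,\chi T_j\,dz.$$

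Expanding $h\mu\prod q$ in Chebyshev polynomials writes any moment as

$$f(\theta)=\sum_{s_0,\dots,s_{\bar t+1}}\ \sum_{j_0,\dots,j_{\bar t}}c_{s,j}(\theta)\prod_{t=0}^{\bar t}p_{s_t,s_{t+1},j_t}(\theta).\tag{A.1}$$

The $c_{s,j}$ decay rapidly in $j$, in every $C^k(\Theta)$.

The *log canonical threshold* $\operatorname{lct}_x\mathfrak a$ of a complex polynomial ideal $\mathfrak a=(G_1,\dots,G_k)$ is the supremum of the $c$ for which $(\sum|G_i|)^{-2c}$ is integrable near $x$. Set $\operatorname{lct}\mathfrak a=\inf_x\operatorname{lct}_x\mathfrak a$. Then $c(P)=\operatorname{lct}_0\mathfrak a_P$, where $\mathfrak a_P=(P)+(\partial_1P,\dots,\partial_dP)^2$.

#### A.1.2 Facts used

1. A smooth function with no zero of infinite order has a null zero set.
2. (Yomdin–Gromov; see Burguet, 2008.) A semialgebraic set $E\subseteq[-1,1]^d$ is the union of the images of finitely many maps $(0,1)^k\to E$, $k\le d$, of $C^m$ norm at most one. Their number is bounded in terms of $d$, $m$, and the number and degrees of the polynomials defining $E$.
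3. (Demailly and Kollár, 2001, Theorem 0.2.) If plurisubharmonic functions $\varphi_n$ converge to $\varphi$ in $L^1_{\rm loc}$, and $e^{-2c'\varphi}$ is integrable near $0$ for some $c'>c$, then $e^{-2c\varphi_n}\to e^{-2c\varphi}$ in $L^1$ near $0$.
4. (Lazarsfeld, 2004, Chapter 9.) On a log resolution, $\operatorname{lct}\mathfrak a$ is the minimum over divisors $\mathcal E$ of $A(\mathcal E)/\operatorname{ord}_{\mathcal E}\mathfrak a$. Here $A(\mathcal E)-1$ is the order of the Jacobian along $\mathcal E$. In algebraic families, $\operatorname{lct}_0$ is Zariski lower semicontinuous, and a log resolution of the family restricts to one on the general fiber.
5. (de Fernex, Ein and Mustață, 2004; Howald, 2001.) An ideal supported at $0$ has a monomial initial ideal with the same colength and no larger threshold. If a monomial ideal has threshold at most one, there is a nonzero $\alpha\ge0$ with $\alpha\cdot\gamma\ge\sum_i\alpha_i$ for every $x^\gamma$ in the ideal.
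6. (Arnold et al., 1985, §15.) In three variables, critical points with Milnor number at most six belong to finitely many simple types, all rational singularities. The others have codimension six among critical points. (Cluckers and Mustață, 2019, Theorem 1.1.) Rational singularities have $c(P)>1$.
7. (Stein, 1993, Chapter VIII.) The Fourier transform of a smooth measure on a compact hypersurface in $\mathbb R^K$ with nonvanishing Gaussian curvature is $O(\langle\omega\rangle^{-(K-1)/2})$, and so are its derivatives.

### A.2 Intermediate Proof Steps

Lemmas A.1 and A.2 concern the payoff $\pi+\xi$. They use Proposition 1, whose proof is independent of this subsection.

**Lemma A.1.** *Let $B\subset\mathcal P_m^{A(s)}$ be a real semialgebraic set of codimension $N>K+d$. Almost surely, $J_z^mQ_s(\cdot\,;\theta)\notin B$ for all $(z,\theta)$.*

*Proof.* The set $B$ is a countable union of compact pieces of submanifolds of codimension at least $N$, so we may replace it by one such piece. Its $\rho$-neighborhood has volume $O(\rho^N)$.

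The $T_j$ with $|j|\le m$ span $\mathcal P_m$. By Proposition 1, the Taylor polynomial at a fixed $(z,\theta)$ therefore has a density, bounded uniformly in $(z,\theta)$. This polynomial is also uniformly Lipschitz in $(z,\theta)$. A union bound over a $\rho$-net shows that it hits $B$ with probability $O(\rho^{N-K-d})$. Let $\rho\to0$. □

We next smooth the model. Let $M_s$ be the maximum function on $\mathbb R^{A(s)}$, multiplied by a smooth compactly supported cutoff that equals one near all possible values of $Q_s$. Take a Schwartz function $\varphi$ with $\hat\varphi=1$ on the unit ball. Let $M_s^\lambda$ be the convolution of $M_s$ with $\varphi$ rescaled to width $1/\lambda$. Since $M_s$ is Lipschitz,

$$|M^\lambda_s-M_s|\le C/\lambda,\qquad|D^kM_s^\lambda|\le C_k\lambda^{k-1}\quad(k\ge1).\tag{A.2}$$

Let $\mathcal T^\lambda$ be the operator on $v$ defined by (1), with $M_s^\lambda$ in place of the maximum.

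**Lemma A.2.** *Almost surely, ties have measure zero at every $\theta$, and $\theta\mapsto v$ is $C^1$ in the supremum norm. For large $\lambda$, the operator $\mathcal T^\lambda$ has a fixed point $v^\lambda$, smooth in $\theta$, such that uniformly in $\theta$,*

$$\|v^\lambda-v\|\le C\|\mathcal T^\lambda v-v\|\le C'/\lambda,\qquad\|\partial_\theta^\gamma v^\lambda\|\le C_\gamma\lambda^{|\gamma|-1}\quad(|\gamma|\ge1).$$

*Proof.* Apply Lemma A.1, with $m$ large, to the set where two components coincide. By Fact 1, ties are null. By compactness, the measure of the shocks at which two actions are within $\delta$ tends to zero with $\delta$, uniformly in $\theta$.

Away from ties, $\nabla M_s^\lambda$ converges uniformly to the indicator vector of the best action. Elsewhere it is bounded. So for small $\delta$ and large $\lambda$, the derivative of $\mathcal T^\lambda$ has norm at most $(1+\bar\beta)/2$ on the $\delta$-ball around $v$. The contraction theorem and (A.2) give $v^\lambda$ and the first bound.

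By the implicit function theorem, $v^\lambda$ is smooth. Differentiating its equation expresses $(I-D_v\mathcal T^\lambda)\partial^\gamma v^\lambda$ as a sum of $k$-th derivatives of $\mathcal T^\lambda$, applied to lower derivatives of $(v^\lambda,\theta)$ of total order $|\gamma|$. By induction, each term is $O(\lambda^{k-1}\lambda^{|\gamma|-k})$. This is the second bound.

Finally, $\nabla M_s^\lambda$ evaluated at the smoothed solution converges in $L^1(Z)$, uniformly in $\theta$. Thus $\partial_\theta v^\lambda=(I-D_v\mathcal T^\lambda)^{-1}\partial_\theta\mathcal T^\lambda$ converges uniformly, and $v$ is $C^1$. □

**Lemma A.3.** *For each $n\ge1$ there is $\eta>0$ such that every ideal of $\mathbb C[x_1,\dots,x_n]$ of colength less than $\binom{2n-1}{n}$ has threshold greater than $1+2\eta$.*

*Proof.* By localization and Fact 5, it suffices to treat monomial ideals. There are finitely many of such colength, so it suffices to show that none has threshold at most one.

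Suppose one does, and take $\alpha$ from Fact 5, normalized so that $\sum\alpha_i=1$. Finite colength forces $\alpha>0$. The colength is at least the number $L$ of $\gamma\in\mathbb N^n$ with $\alpha\cdot\gamma<1$.

Run a Pólya urn that starts with one ball of each of $n$ colors. Let $X_k$ count the colors drawn in $k$ steps. Then $X_k$ is uniform on the $\binom{k+n-1}{n-1}$ points with $|\gamma|=k$, and $(\alpha\cdot X_k+1)/(k+n)$ is a martingale. Let $\tau$ be the first $k$ with $\alpha\cdot X_k\ge1$. It is bounded, so optional stopping and Jensen's inequality give

$$\frac1n\ge\mathbb E\frac{2}{\tau+n}\ge\frac2{\mathbb E\tau+n}.$$

Hence $\mathbb E\tau\ge n$. Since $\alpha\cdot X_k$ increases with $k$,

$$L=\sum_k\binom{k+n-1}{n-1}\mathbb P[\tau>k]=\mathbb E\binom{\tau+n-1}{n}\ge\binom{2n-1}{n}.$$

The last step uses that $x(x+1)\cdots(x+n-1)$ is convex and increasing for $x\ge0$. This is a contradiction. □

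The count is sharp, with equality for equal weights.

**Lemma A.4.** *Let $0<\eta\le1$ and $m\ge4d/\eta$. Let $\mathcal G$ be a compact subset of $C^{m+1}(Z)$ with $c(J^m_zg)>1+\eta$ for all $g\in\mathcal G$ and $z\in Z$. Then, for $g\in\mathcal G$ and $0<\epsilon\le\gamma^2$,*

$$\big|\{z\in\operatorname{supp}\chi:\ |g|\le\epsilon,\ |\nabla g|\le\gamma\}\big|\le C\epsilon\gamma^\eta.$$

*Proof.* **Step 1. Bounding complex volumes.** The polynomials $P=J^m_zg$ form a compact set. The function $\log(|P|+|\nabla P|^2)$ is plurisubharmonic and depends continuously on $P\ne0$ in $L^1_{\rm loc}$. By Fact 3 and compactness, there is a fixed ball around $0\in\mathbb C^d$ in which

$$\operatorname{vol}\{|P|+|\nabla P|^2\le\epsilon\}\le C\epsilon^{2+2\eta}.\tag{A.3}$$

**Step 2. Passing to real volumes.** Let $\rho=\epsilon^{1/m}$ be small, and let $E$ be the subset of $[-\rho,\rho]^d$ where $|P|+|\nabla P|^2\le C\epsilon$. Suppose $|E|>0$. By Fact 2, there are a map $\psi:(0,1)^d\to E$ of $C^m$ norm at most one and a point $u$ with $|\det D\psi(u)|\ge|E|/C$.

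Let $\tilde\psi$ be the Taylor polynomial of $\psi$ at $u$, of degree $m-1$. On a cube of side $\rho$ containing $u$, we have $|\psi-\tilde\psi|\le C\epsilon$. So on this cube $|P\circ\tilde\psi|\le C\epsilon$ and $|\nabla P\circ\tilde\psi|\le C\sqrt\epsilon$. Norms on polynomials of bounded degree are equivalent, so the same bounds hold on the complex polydisc of radius $\rho$ around $u$.

The image of this polydisc lies within $C\rho$ of the origin. By the submean inequality, $|\det D\tilde\psi|^2$ integrates over the polydisc to at least $\rho^{2d}|E|^2/C$. By Bézout's theorem, $\tilde\psi$ is generically at most $m^d$-to-one. Comparing with (A.3) gives $|E|\le C\epsilon^{1+\eta-d/m}$.

Cover $Z$ by $O(\epsilon^{-d/m})$ cubes of side $\rho$. On each, $g$ and $\nabla g$ are within $C\epsilon$ of a Taylor polynomial and its gradient. Therefore

$$|\{|g|+|\nabla g|^2\le\epsilon\}|\le C\epsilon^{1+\eta/2}.\tag{A.4}$$

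**Step 3. Summing over gradient sizes.** Let $t\ge\sqrt\epsilon$. Consider the cubes of a grid of mesh $t/C$ that meet $\{|g|\le\epsilon,\ t<|\nabla g|\le2t\}\cap\operatorname{supp}\chi$. On each of them $|g|+|\nabla g|^2\le Ct^2$, so by (A.4) their total volume is $O(t^{2+\eta})$.

On each cube, some partial derivative exceeds $t/C$ in absolute value. So $\{|g|\le\epsilon\}$ fills a fraction $O(\epsilon/t^2)$ of it. Sum the resulting bounds $C\epsilon t^\eta$ over $t=2^k\sqrt\epsilon\le\gamma$, and use (A.4) where $|\nabla g|\le\sqrt\epsilon$. □

**A construction for the negative results.** Give each state a default action $b(s)$ with payoff zero. Pick another action $a^\circ\in A(s^\circ)$ and give it a payoff $u(z,\theta)$, to be chosen. Give all remaining actions payoff $-1$. Then add an arbitrary smooth perturbation of $C^k$ norm at most $\delta$, where $k=\max(2,d)$.

Let $v^0$ be the continuation value of always playing the default. It solves a linear equation, so it is smooth with $C^k$ norm $O(\delta)$. Let $g$ be the true advantage of $a^\circ$ over $b(s^\circ)$, and let $g^0$ be the same advantage computed with $v^0$. Then $g^0$ is smooth and $\|g^0-u\|_{C^k}\le C\delta$.

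For small $\delta$, one Bellman step moves $v^0$ by at most $C\int g^0_+\,dz$. By contraction, and by differentiating $q$,

$$\|v-v^0\|_{C^k(Z)}\le C\int g_+^0(z;\theta)\,dz.\tag{A.5}$$

When the right side is small, the actions with payoff near $-1$ are never chosen. Our moment is then the choice share

$$f^\circ(\theta)=\int\mathbf 1\{a^\circ\text{ is chosen at }(s^\circ,z)\}\,\mu(s^\circ,z;\theta)\,dz.$$

**Lemma A.5.** *For every payoff in an open set, there is a smooth function $\varrho$ near $\theta^\circ$ with the following properties. Its Hessian is negative definite. Its zero set $\Sigma$ surrounds $\theta^\circ$ and lies in the interior of $\mathbf P_\theta$. Near $\Sigma$, $f^\circ=0$ where $\varrho\le0$, and $f^\circ\ge\varrho^{d/2}/C$ where $\varrho>0$.*

*Proof.* Take $u=r^2-|z-z^\circ|^2-|\theta-\theta^\circ|^2$, with $r$ small and $\delta\ll r^2$. Let $\varrho=\max_zg^0$. The maximizer is unique and interior, so $\varrho$ is smooth, with Hessian close to $-2I$.

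If $\varrho\le0$, then $v=v^0$ by (A.5), and $a^\circ$ is optimal at no more than one point. If $\varrho>0$, then $|g-g^0|\le C\varrho^{1+d/2}$ by (A.5). For small $\varrho$, it follows that $g>0$ on a ball of radius $\sqrt\varrho/C$, where $\mu$ is bounded below. □

### A.3 Proof of Theorem 1

**Part (i).** We show that the $p_{s,a,j}$ are bounded in $C^1$, uniformly in $j$. The claim then follows from (A.1). Fix $s$ and $a$, and write $g_b=Q_{s,a}-Q_{s,b}$ for $b\ne a$. By Lemma A.2, these functions are jointly $C^1$.

**Step 1. Excluding harmful ties.** Take $\eta\le1$ from Proposition 2 and $m$ large. The real points of a complex algebraic set have at least its codimension, and $N_d+d>K+d$. So Lemma A.1 gives $c(J_z^mg_b)>1+\eta$ for all $(z,\theta)$, almost surely. Lemma A.4 then applies to every $g_b$.

Next, consider the pairs $(P,P')$ with $P(0)=0$ and $\nabla P(0)\ne0$, where $P'$ vanishes to order greater than $m$ at $0$ along $\{P=0\}$. They form a semialgebraic set of codimension at least $m+1$. By Lemma A.1 and Fact 1, at every $\theta$, each $g_{b'}$ with $b'\ne b$ vanishes only on a set of zero surface measure in the regular part of $\{g_b=0\}$.

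**Step 2. Proving a Lipschitz bound.** Between $\theta$ and $\theta'$, the choice can change only where some $|g_b(\cdot\,;\theta)|\le C|\theta-\theta'|$. Lemma A.4, with $\gamma$ a large constant, shows that $p_{s,a,j}$ is Lipschitz, uniformly in $j$.

**Step 3. Proving continuous differentiability.** Fix $\theta_0$. Let $\mathcal N$ be the compact set of $z\in\operatorname{supp}\chi$ at which, for $\theta=\theta_0$, either two of the $g_b$ vanish, or one vanishes together with its gradient. Use a smooth cutoff to split $p_{s,a,j}$ into an integral supported away from $\mathcal N$ and an integral over a small neighborhood $O$ of $\mathcal N$.

The first integral is $C^1$ near $\theta_0$, by a partition of unity and the implicit function theorem.

With $\epsilon=C|\theta-\theta'|$, the second changes by at most $\sum_b|O\cap\operatorname{supp}\chi\cap\{|g_b|\le\epsilon\}|$. Fix a small $\gamma$. By Lemma A.4, the points with $|\nabla g_b|\le\gamma$ contribute at most $C\epsilon\gamma^\eta$.

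For $\theta,\theta'$ near $\theta_0$, the other points lie close to the compact set

$$\Gamma=\{z\in\operatorname{supp}\chi:\ g_b(z;\theta_0)=0,\ |\nabla g_b(z;\theta_0)|\ge\gamma\}.$$

Cover $\Gamma$ by finitely many boxes, in each of which one partial derivative of $g_b$ stays away from zero, and integrate along that coordinate. The contribution of a box is at most $C_\gamma\epsilon$ times the $(d-1)$-volume of the projection of a small neighborhood of $\mathcal N\cap\Gamma$. By Step 1, this volume tends to zero as $O$ and the neighborhood of $\theta_0$ shrink.

Thus, near $\theta_0$, $p_{s,a,j}$ is a $C^1$ function plus a function with an arbitrarily small Lipschitz constant. It is therefore strictly differentiable at $\theta_0$. Since $\theta_0$ is arbitrary, it is $C^1$.

**Part (ii).** For $d\le2$, the share in Lemma A.5 is not differentiable on $\Sigma$. Let $d\ge3$, and translate $z^\circ$ and $\theta^\circ$ to the origin.

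**Step 1. Choosing the payoff.** Let $H(z)=z_1^d-z_2^d-\dots-z_d^d$. There are $\binom{2d-1}{d}-d$ monomials $z^\gamma$ of degree less than $d$ other than the $z_i^{d-1}$. Assign a parameter $\theta_\gamma$ to each, and hold any other parameters at zero.

Let $0\le\phi\le1$ be smooth, supported in the unit ball and equal to one on the ball of radius $1/2$. Take $r$ small, $\delta\le r^d$, and

$$u=\phi(z/r)\Big(H(z)+\sum_\gamma\theta_\gamma z^\gamma\Big)-\big(1-\phi(z/r)\big).$$

For $|\theta|\le r$, the function $g^0$ is bounded, and it is positive only where $|z|\le r$. So (A.5) gives $\|g-u\|_{C^d(Z)}\le Cr^d$, with $C$ independent of $r$.

The difference $\tilde v=v-v^0$ solves

$$\tilde v_s=\beta\int\tilde v_{b(s)}\,q\,dz'+\mathbf 1\{s=s^\circ\}\,\beta\int_{|z'|\le r}\big(g^0+\tilde v_{a^\circ}-\tilde v_{b(s^\circ)}\big)_+\,q\,dz'.$$

Its Lipschitz constant $L$ in $\theta$ thus satisfies $L\le\bar\beta L+Cr^d(1+L)$. Hence $g-u$ has Lipschitz constant $O(r^d)$ in $\theta$.

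**Step 2. Finding a flat tie.** The map $(z,\theta)\mapsto J_z^{d-1}u$ vanishes at the origin. Its derivative there is invertible, because $\partial_iH=\pm d\,z_i^{d-1}$. On the sphere of radius $r/4$, its norm is therefore at least $r/C$.

Replacing $u$ by $g$ changes this continuous map by $O(r^d)$. By Brouwer degree, there is a point $(z^*,\theta^*)$ inside the sphere with $J^{d-1}_{z^*}g(\cdot\,;\theta^*)=0$. There,

$$g(z^*+x;\theta^*)=\tilde H(x)+O(|x|^{d+1}),$$

where $\tilde H$ is a form of degree $d$ close to $H$. Like $H$, it has a real zero $x^*\ne0$ with nonzero gradient.

**Step 3. Proving that the slope is infinite.** Raise the coefficient of the constant monomial by a small $t>0$. Where $\phi(z/r)\le1/2$, $g$ stays negative. Elsewhere it rises by at least $t/4$. So the region where $a^\circ$ is chosen expands, and it gains the set $\{-t/4<g(\cdot\,;\theta^*)<0\}$.

As $\rho\to0$, $\rho^{-d}g(z^*+\rho x;\theta^*)\to\tilde H(x)$ in $C^1$ on compact sets. Let $D$ be a small box around $x^*$. For each small dyadic $\rho$ with $\rho^d\ge Ct$, the gained set has measure at least $t/C$ in $z^*+\rho D$. These boxes are disjoint, and their number is of order $\log(1/t)$.

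The weight $\mu$ is bounded below there and changes by $O(t)$. So $f^\circ$ rises by at least $t\log(1/t)/C-Ct$, and it is not differentiable at $\theta^*$. □

### A.4 Proof of Theorem 2

**Step 1. Averaging over the perturbation.** Let $\Phi\in L^2(\mathbb R^{A(s)})$ be bounded, with $\hat\Phi=0$ on $\{|\omega|\le\lambda\}$. Set $I_j(\Phi)=\int\Phi(Q_s(z;\theta))\chi T_j\,dz$. We claim that, uniformly in $j$ and $\theta$,

$$\mathbb E|I_j(\Phi)|^2\le C\lambda^{-d}\|\Phi\|_2^2.\tag{A.6}$$

By Proposition 1, we may replace $Q_{s,a}$ by $G_a(z)+t_a+u_a\cdot z$, where $(t,u)$ is uniform on a box and independent of $G$. Extend the integral over $t$ to the whole space. Plancherel's theorem bounds the left side by

$$C\int|\hat\Phi(\omega)|^2\ \mathbb E\Big|\int e^{i\sum_a\omega_a(G_a(z)+u_a\cdot z)}\chi T_j\,dz\Big|^2d\omega.$$

For each $\omega$, pick the largest $|\omega_a|$ and extend the integral over $u_a$ to $\mathbb R^d$. A second use of Plancherel bounds the expectation by $C|\omega_a|^{-d}\le C\lambda^{-d}$. This proves (A.6).

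Now let $\Phi_s=M_s-M_s^\lambda$. The function $\nabla M_s$ is compactly supported and piecewise Lipschitz, with jumps on finitely many hyperplanes. So $\|\nabla M_s(\cdot+y)-\nabla M_s\|_2^2\le C|y|$, which gives $\|\nabla\Phi_s\|_2^2\le C/\lambda$. The Fourier support of $\Phi_s$ then gives $\|\Phi_s\|_2^2\le C/\lambda^3$. Define

$$R_\lambda(\theta)=\sum_{s,j}\langle j\rangle^{-d-1}\Big(\lambda|I_j(\Phi_s)|+\sum_a|I_j(\partial_a\Phi_s)|\Big).$$

By (A.6) and Minkowski's inequality, $\mathbb E\int R_\lambda^2\,d\theta\le C\lambda^{-d-1}$. Summing over dyadic $\lambda$ shows that, almost surely, $\|R_\lambda\|_2=O(\lambda^{-\sigma})$ along dyadic $\lambda$, for every $\sigma<(d+1)/2$.

**Step 2. Comparing with the smoothed model.** Expanding $q$ in Chebyshev polynomials of $z'$ gives $\|\mathcal T^\lambda v-v\|\le CR_\lambda/\lambda$. By Lemma A.2, $\|v^\lambda-v\|\le CR_\lambda/\lambda$.

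Let $Q^\lambda=Q+v^\lambda-v$ be the smoothed choice values, and set $p^\lambda_{s,a,j}=\int\partial_aM_s^\lambda(Q_s^\lambda)\chi T_j\,dz$. Off ties, the indicator of choosing $a$ is $\partial_aM_s(Q_s)$. So by (A.2),

$$|p_{s,a,j}-p^\lambda_{s,a,j}|\le|I_j(\partial_a\Phi_s)|+C\lambda\|v^\lambda-v\|\le C\langle j\rangle^{d+1}R_\lambda.$$

By (A.2) and Lemma A.2, $|\partial_\theta^\gamma p^\lambda_{s,a,j}|\le C_\gamma\lambda^{|\gamma|}$. Substituting $p^\lambda$ for $p$ in (A.1) produces $f^\lambda$ with

$$\|f-f^\lambda\|_2=O(\lambda^{-\sigma}),\qquad\|f^\lambda\|_{C^k}=O(\lambda^k)\quad\text{for every }k.$$

**Step 3. Proving the positive claims.** Multiply $f$ and $f^\lambda$ by a smooth cutoff supported in $\Theta$ and equal to one near $\mathbf P_\theta$. For $\epsilon>0$, the $L^2$ norm of $\hat f$ on $\{|\omega|>\lambda^{1+\epsilon}\}$ is $O(\lambda^{-\sigma}+\lambda^{-\epsilon k})$. Taking $k$ large gives $f\in H^{\sigma'}$ for every $\sigma'<\sigma/(1+\epsilon)$. This proves the positive claim in (i).

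By Cauchy–Schwarz, $H^\sigma\subset\mathcal B^\nu$ when $\sigma>\nu+K/2$. Such a $\sigma<(d+1)/2$ exists when $d>K-1+2\nu$. This proves the positive claim in (ii).

**Step 4. Proving the negative claims.** Use Lemma A.5, with $\theta^\circ=0$. The hypersurface $\Sigma$ has nonvanishing curvature. Let $dS$ be its surface measure, and put

$$\bar f(t)=\int_\Sigma f^\circ\big((1-t)\theta\big)\,dS(\theta).$$

For small $|t|$, we have $\bar f(t)=0$ if $t\le0$, and $\bar f(t)\ge t^{d/2}/C$ if $t>0$.

If $f^\circ\in H^\sigma$ with $\sigma>(d+1)/2$, then $\bar f\in H^\sigma$ near zero. The one-dimensional Sobolev embedding then gives $\bar f(t)=O(t^{\sigma-1/2})$, a contradiction.

Suppose instead that $f^\circ\in\mathcal B^\nu$ and $d\le K-1+2\nu$. Let $e=\nu+(K-1)/2\ge d/2$, and take an integer $k>e$. Since $\bar f$ vanishes to the left of zero, $\bar f(t)$ equals its $k$-th backward difference at $t$ with step $t$. By Fact 7,

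$$\bar f(t)\le C\int\min(1,t\langle\omega\rangle)^k\,\langle\omega\rangle^{-(K-1)/2}\,|F|(d\omega).$$

After division by $t^e$, the integrand is at most $\langle\omega\rangle^\nu$ and tends to zero pointwise. By dominated convergence, $\bar f(t)=o(t^e)$. This is again a contradiction. □

### A.5 Proof of Proposition 1

Fix $\theta$. Index the basis by $i=(s,a,j)$, let $e_i$ equal $T_j$ in component $(s,a)$, and write $\kappa_i=\kappa_j$ and $w_i=w_j$. Equation (1) reads $Q=\pi+\xi+\mathcal C(Q)$, where $\mathcal C$ is a $\bar\beta$-contraction with $\mathcal C(0)=0$. Its coefficient $\mathcal C_i$ on $e_i$ is $\kappa_i$-Lipschitz.

**Step 1. Truncating the feedback.** Let $\mathcal C^n$ keep only the coefficients with $|j|\le n$. Its Lipschitz constant is at most $\bar\beta+\sum_{|j|>n}\kappa_j$, which is bounded away from one for large $n$.

The solutions of $Q^n=\pi+\xi+\mathcal C^n(Q^n)$ are bounded by a constant $R$, independent of $n$, $\theta$ and $\xi$. They converge uniformly to $Q$. The coefficients $\zeta_i$ of $Q^n-\pi$ satisfy $|\zeta_i|\le w_i+R\kappa_i$, so the convergence also holds in $C^\infty$.

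**Step 2. Changing variables.** Condition on the coefficients with $|j|>n$, for which $\zeta_i=\xi_i$. The others are related by the Lipschitz bijection $\xi_i=\zeta_i-\mathcal C_i(\pi+\zeta)$. Its Jacobian matrix is $I-B$, with $|B_{il}|\le\kappa_i$. Conjugate by the diagonal matrix of the $w_i$, and bound the determinant by the product of the absolute row sums:

$$|\det(I-B)|\le\prod_i\Big(1+\frac{\kappa_i}{w_i}\sum_lw_l\Big).$$

This is bounded independently of $n$ and $\theta$, because $\sum_i\sqrt{\kappa_i}<\infty$. So is the ratio $\prod_i(1+R\kappa_i/w_i)$ of the volumes of the two boxes.

By the area formula, the conditional law of $(\zeta_i)_{|j|\le n}$ is at most $C$ times the uniform law on the larger box. Letting $n\to\infty$ gives $\mathbb E\,\Psi(Q)\le C\,\mathbb E\,\Psi(\pi+\xi')$ for every bounded continuous $\Psi\ge0$. The inequality for Borel sets follows. □

### A.6 Proof of Proposition 2

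Let $d=3$. Requiring $P(0)=0$, $\nabla P(0)=0$ and Milnor number at least seven defines an algebraic set of codimension $1+3+6=10$, by Fact 6. Outside it, $c(P)$ takes finitely many values, all greater than one. This proves the claim.

Now let $d\ge4$ and $N=N_d$. Take $\eta$ from Lemma A.3 with $n=d-1$, and let $m\ge2(N+d)$. By Fact 4, the set $\{c(P)\le1+\eta\}$ is algebraic. Let $B$ be an irreducible component.

**Step 1. Letting the singular point move.** Being singular at $r=N+d$ given points imposes $r(d+1)$ independent linear conditions on $\mathcal P_m$, by Hermite interpolation. The points move in $rd$ dimensions. So polynomials with infinitely many singular points lie in a set of codimension at least $r$.

We may therefore assume that a general member of $B$ has finitely many singular points. Let $Y$ be the Zariski closure of the set of translates of members of $B$. Then $\dim Y=\dim B+d$, and it remains to prove that $\operatorname{codim}Y\ge N$.

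**Step 2. Constraining the tangent space.** A general $P\in Y$ has $\operatorname{lct}\mathfrak a_P\le1+\eta$. Resolve the family of ideals $\mathfrak a_P$ over $Y$. By Fact 4, some divisor dominating $Y$ computes this threshold.

Near a general point of that divisor, take holomorphic coordinates $(u,t,y)$. Here $u$ are coordinates on $Y$, the divisor is $\{t=0\}$, and $y\in\mathbb C^{d-1}$. Write the resolution map as $(P_u,\psi(u,t,y))$, and define

$$A=1+\operatorname{ord}_t\det D_{t,y}\psi,\qquad p=\operatorname{ord}_tP_u(\psi),\qquad e=\min_i\operatorname{ord}_t(\partial_iP_u)(\psi).$$

Then $A\le(1+\eta)\min(p,2e)$. In particular, $e\ge1$ and $A-p\le2\eta e$. Differentiating $P_u(\psi)$ in $t$ shows that $e<p$. Relabel so that $i=d$ attains the minimum defining $e$, and fix a general $u$.

Let $G=\partial_uP_u$ be a tangent vector to $Y$. Differentiating $P_u(\psi)$ in $u$ gives

$$G(\psi)+\nabla P_u(\psi)\cdot\partial_u\psi=O(t^p).$$

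So $\operatorname{ord}_tG(\psi)\ge e$. Write $x'=(x_1,\dots,x_{d-1})$ and $\psi'=(\psi_1,\dots,\psi_{d-1})$. Every tangent vector that does not involve $x_d$ thus lies in the ideal

$$\mathfrak b=\{G\in\mathbb C[x']:\ \operatorname{ord}_tG(\psi')\ge e\}.$$

**Step 3. Proving $\operatorname{lct}\mathfrak b\le1+2\eta$.** Measure the order in $t$ of a differential form by its coefficients in the frame $dt/t,dy_1,\dots,dy_{d-1}$. Pull back by $\psi$ the identity

$$dx'\wedge dP=\partial_dP\,dx,\qquad\text{where }dx'=dx_1\wedge\dots\wedge dx_{d-1}.$$

The right side has order $e+A$, and $dP$ has order at least $p$. So the pullback of $dx'$ has order at most $e+A-p\le(1+2\eta)e$.

The map $\psi'$ has generically full rank, so it lifts to a log resolution of $\mathfrak b$ near a general point of $\{t=0\}$. In normal crossing coordinates $w$ on that resolution, $\mathfrak b$ is generated by a monomial $\prod w_i^{b_i}$. Also, $dx'$ is a unit times $\prod w_i^{k_i}\bigwedge dw_i/w_i$, where $k_i\ge b_i\operatorname{lct}\mathfrak b$ by Fact 4.

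Each $dw_i/w_i$ pulls back with order at least zero. Writing $o_i=\operatorname{ord}_tw_i$, the pullback of $dx'$ therefore has order at least

$$\sum_ik_io_i\ge\operatorname{lct}\mathfrak b\sum_ib_io_i\ge e\operatorname{lct}\mathfrak b.$$

The two bounds give the claim.

**Step 4. Counting.** By Lemma A.3, $\mathfrak b$ has colength at least $\binom{2d-3}{d-1}=N$. The span of the polynomials of degree at most $k$ in $\mathbb C[x']/\mathfrak b$ grows strictly with $k$ until it fills the quotient. Since $m\ge N$, there is an $N$-dimensional space of polynomials in $x'$, of degree at most $m$, that meets $\mathfrak b$ only at zero. By Step 2, it meets the tangent space of $Y$ only at zero. Hence $\operatorname{codim}Y\ge N$. □

### A.7 Proof of Corollary 1

By Theorems 1 and 2, after a cutoff away from $\mathbf P_\theta$, we have $f\in C^1\cap H^\sigma$ for every $\sigma<(d+1)/2$. The kernel reproduces affine functions, so $f_n\to f$ in $C^1$.

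For fixed $\theta$, the offsets $(\theta_i-\theta)/\delta$ have the same law as the shifted lattice $\mathbb Z^K+U$. Plancherel's theorem gives

$$\mathbb E\|f_n-f\|_2^2=C\int|\hat f(\omega)|^2\ \mathbb E\Big|\sum_{l\in\mathbb Z^K}e^{i\delta\omega\cdot(l+U)}k(-l-U)-1\Big|^2d\omega.$$

Polynomial reproduction bounds the term inside the absolute value by $C\min(1,\delta|\omega|)^{d+1}$. So the right side is $O(\delta^{2\sigma})$. Summing over dyadic $\delta$ shows that $|f_n(\theta^*)-f(\theta^*)|=O(\delta^\sigma)$ for almost every $(U,\theta^*)$ and every $\sigma<(d+1)/2$.

Uniform convergence and identification give $\hat\theta_n\to\theta^*$. The rank condition and $C^1$ convergence then give, for large $n$,

$$|\hat\theta_n-\theta^*|\le C\|f_n(\hat\theta_n)-f_n(\theta^*)\|_W\le2C\|f_n(\theta^*)-f(\theta^*)\|_W.$$

The last inequality holds because $\hat\theta_n$ is a minimizer. Since $\delta\asymp n^{-1/K}$, the result follows. □
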